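# Monotone Ability Estimation for Computerized Adaptive Testing with Guessing and Slipping

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive test can be viewed as a cheap approximation to the ability estimate computed from a student's responses to the entire question bank. That estimate is *monotone*: one more correct response never lowers it. An adaptive test need not be, because missing a question on purpose changes the questions that follow. We ask what monotonicity costs when students guess and slip. We construct a fixed-length monotone test that locates one of $n$ ability levels with error probability $\delta$ using $O(\log(n/\delta))$ questions, which is optimal even without monotonicity. We then determine exactly when the leading constant is also unaffected. If guesses and slips both have probability $p$, monotone tests attain the Shannon rate of $1-h(p)$ bits per question **if and only if** $2p(2-2p)^k=1$ for an integer $k\ge2$, that is, for $p\approx0.191,\ 0.080,\ 0.036,\dots$ At every other noise level, every sufficiently long, reliable and efficient test rewards some deliberate mistake.

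## 1 Introduction

Computerized Adaptive Testing (CAT) shortens an exam by choosing each question in light of the earlier answers. Zhuang et al. [1] give the short exam an explicit target. They imagine the student's responses $y$ to the whole bank, and select a fixed number of questions to approximate the resulting estimate $\theta^*(y)$. They also check that this target remains accurate under guesses and slips.

In this view the score is a function of $y$, and we can ask which properties of $\theta^*$ it inherits besides its approximate value. One such property is monotonicity, which says that a student never gains by withholding a correct answer.

Adaptivity easily breaks it. Put a uniform prior on abilities in $[0,1]$, assume guess and slip probabilities of $1/3$, always ask at the posterior median, and report the final median. Consider a student who can answer exactly the questions of difficulty at most $1/2$. Answering honestly, the student meets difficulties $\frac12,\frac58,\frac{17}{32}$ and scores $\frac{27}{64}$. By deliberately missing the first question, the student meets $\frac12,\frac38,\frac{15}{32}$ and scores $\frac{37}{64}$.

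An efficient test must let a student recover from an accidental slip, yet it must not reward an intentional one. Binary search with a majority vote at each step is monotone, but it never reconsiders a decision, and it uses $O(\log n\cdot\log(\log n/\delta))$ questions. The optimal noisy search algorithms [2–7] do reconsider decisions, and come with no monotonicity guarantee. *Can a test be both optimally short and monotone?* Our contributions are:

- We give a monotone test with a deterministic error bound. It uses probabilistic bisection [8] with the update ratios of Schalkwijk [9], takes the questions at each difficulty in a fixed order, and reports the median difficulty asked.
- We show that it has optimal length up to a constant factor, even when guess and slip rates are unknown and vary between questions.
- We prove that monotonicity leaves the optimal rate unchanged at a discrete sequence of noise levels and strictly lowers it at all others. The converse covers every fixed-length test, with any bank, selection rule and scoring rule.

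## 2 Problem Definitions

### 2.1 Preliminaries

The ability is $\theta_0\in\{0,\dots,n-1\}$. The designer chooses a finite bank $Q$, in which question $i$ has a level $b_i\in\{0,\dots,n\}$. The full response vector is $y\in\{0,1\}^Q$. In the *guess–slip model* with noise $p\in(0,\frac12)$, its entries are independent, and $y_i$ differs from $\mathbf 1[b_i\le\theta_0]$ with probability $p$. We write
$$q=1-p,\qquad \alpha=2p,\qquad\beta=2q,$$
so that $\alpha<1<\beta$ and $\alpha\beta<1$. The binary entropy in bits is $h$.

**Definition 1** (Fixed-length CAT). A test of length $T$ adaptively reads $T$ distinct entries of $y$ and outputs a score $f(y)$. Its error is $\max_{\theta_0}\Pr[f(y)\ne\theta_0]$, and its rate is $(\log_2n)/T$.

The largest rate attainable with $n\to\infty$ and vanishing error is $1-h(p)$ [2, 6].

### 2.2 Monotone CAT

**Proposition 1.** *Let $\theta^*(y)$ be the largest maximizer of the full-bank likelihood. If $y\le y'$ coordinatewise, then $\theta^*(y)\le\theta^*(y')$.*

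*Proof.* For $u<v$, the log-likelihood of $v$ minus that of $u$ is $\ln(q/p)\sum_{u<b_i\le v}(2y_i-1)$. For $v=\theta^*(y)$ this is nonnegative at $y$, and hence at $y'$. □

**Definition 2** (Monotone CAT). A test is *monotone* if $y\le y'$ implies $f(y)\le f(y')$. A randomized test must satisfy this for every value of its random seed. The *monotone capacity* $C_{\rm mon}(p)$ is the supremum of the rates attainable by monotone tests with $n\to\infty$ and vanishing error.

Any strategy of deliberate failure produces the transcript of some vector below $y$. A test is therefore monotone exactly when no such strategy ever helps, even for a student who knows the algorithm.

## 3 The Stacked Bisection Framework

Probabilistic bisection maintains a density $\pi_t$ on $[0,1)$, starting from the uniform density $\pi_0$. The *pivot* $x_t$ is the median of $\pi_{t-1}$. An answer 1 multiplies the density by $\alpha$ on $[0,x_t)$ and by $\beta$ on $[x_t,1)$. An answer 0 exchanges the two factors.

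Call $p$ **resonant** if
$$\alpha\beta^k=1\quad\text{for an integer }k\ge2.\tag{1}$$
Each $k$ gives one solution $p_k\in(0,\frac12)$. For $k=2$, $\beta$ is the golden ratio. The algorithm always uses a resonant pair $(\alpha,\beta)$, whatever the student's actual noise.

> **Algorithm 1: Stacked bisection**
>
> **Require:** An integer $k\ge2$, the pair $(\alpha,\beta)$ solving (1), and an odd length $T$. For each possible pivot $x$, an ordered stack of questions $(x,1),\dots,(x,T)$.
>
> **For** $t=1,\dots,T$:
> 1. Let $x_t$ be the median of $\pi_{t-1}$.
> 2. Ask the first unused question in the stack at $x_t$.
> 3. Update $\pi_{t-1}$ to $\pi_t$ using the answer.
>
> **Output:** The sample median $\hat x$ of $x_1,\dots,x_T$.

To test $n$ levels, choose points $\xi_0<\dots<\xi_{n-1}$ in $[0,1)$. Give the questions at $x$ the level $b(x)=\#\{j:\xi_j<x\}$, so that $b(x)\le\theta_0$ exactly when $x\le\xi_{\theta_0}$. Report the index of the point nearest to $\hat x$, breaking ties downward.

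### 3.1 Monotonicity and Estimation Error

A step from $x_t$ to $x_{t+1}$ *visits* $x$ if $x_{t+1}=x$, and *jumps over* $x$ if $x$ lies strictly between them. Either event is an *encounter* with $x$. The start counts as a visit to $\frac12$.

**Lemma 1.** *Under (1), each $x\in(0,1)$ has a number $N(x)\in\{0,1,\dots,\infty\}$, independent of the answers, such that the first $N(x)$ encounters with $x$ are jumps and all later ones are visits.*

Every jump can therefore be regarded as a question whose answer was filled in beforehand, identically for all students. This turns bisection into a nearest-neighbor walk, and such walks can be compared.

**Theorem 1** (Monotonicity and error bound). *For Algorithm 1:*

*(a) Every order statistic of $x_1,\dots,x_T$, and in particular $\hat x$, is nondecreasing in the full response vector.*

*(b) For any $\xi\in[0,1)$, if at most $\ell$ of the answers differ from $\mathbf 1[x_t\le\xi]$, then*
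$$|\hat x-\xi|\le\beta^{\,(k+1)\ell-(T-1)/2}.\tag{2}$$

The errors in (b) may be placed adversarially. All proofs are in the Appendix.

### 3.2 Test Length

The next guarantee needs only a margin between easy and hard questions.

**Theorem 2** (Optimal order). *Let $n\ge2$ and $\tau,\varepsilon,\delta\in(0,1)$. There is a deterministic monotone test of length*
$$O\big(\varepsilon^{-2}\log(n/\delta)\big)$$
*with the following property for all $0\le u\le v\le n-1$. Suppose questions of level at most $u$ have success probability at least $\tau+\varepsilon$, questions of level above $v$ have success probability at most $\tau-\varepsilon$, and these responses are independent. Then $u\le f(y)\le v$ with probability at least $1-\delta$, whatever the responses at the remaining levels.*

For $\tau=\frac12$ and $\varepsilon,\delta\le\frac14$, this order is necessary even without monotonicity, by Fano's inequality and the two-point testing bound (see [4, 7]).

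For example, take logistic questions with discrimination at least $a$, and with unknown guess and slip rates of at most $\frac14$. A question whose difficulty is at least $(\ln4)/a$ below the ability has success probability at least $0.6$. One equally far above has success probability at most $0.4$. Theorem 2 thus locates an ability in $[-R,R]$ to within $O(1/a)$ using $O(\log((2+aR)/\delta))$ questions.

Our main result concerns the leading constant.

**Theorem 3** (When monotonicity is free). *For every $p\in(0,\frac12)$, we have $0<C_{\rm mon}(p)\le1-h(p)$, and*
$$C_{\rm mon}(p)=1-h(p)\iff p\text{ is resonant}.$$
*At resonant $p$, Algorithm 1 with suitable points $\xi_j$ has vanishing error and*
$$\log_2n\ge(1-h(p))\,T-O(\sqrt T\log^2T).$$

The converse rests on two facts. A test near capacity must usually ask near the posterior median. Without resonance, two bisection runs can pass each other with no question answered correctly in the rising run and incorrectly in the falling one.

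**Complexity Analysis.** The density has at most $T+1$ constant pieces, so one selection takes $O(T)$ arithmetic operations. There are fewer than $2^T$ possible pivots. The bank in Theorem 2 therefore has size polynomial in $n$, $1/\delta$ and $1/\varepsilon$. Appendix C reduces it to $O(\varepsilon^{-2}\delta^{-1}\log^2(n/\delta))$ questions per level by randomization.

## 4 Comparisons and Discussion

This work is theoretical, and we report no experiments. For fixed noise, the guarantees compare as follows.

| Method | Length | Monotonicity guarantee |
|---|---|---|
| Binary search with majority votes | $O(\log n\cdot\log(\log n/\delta))$ | yes |
| Optimal noisy search [2–7] | $O(\log(n/\delta))$ | no |
| Stacked bisection | $O(\log(n/\delta))$ | yes |

The first resonant values are:

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $p_k$ | 0.1910 | 0.0804 | 0.0362 | 0.0170 |
| $C_{\rm mon}(p_k)$ | 0.2965 | 0.5966 | 0.7753 | 0.8756 |

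The function $C_{\rm mon}$ is nonincreasing. Indeed, overwriting a random subset of responses with fair bits drawn in advance raises the noise and preserves monotonicity for every draw. For instance,
$$0.596\le C_{\rm mon}(0.05)<1-h(0.05)\approx0.714.$$
A resonant $\beta$ is an algebraic integer in $(1,2)$, so it is irrational. Monotonicity therefore has a strictly positive cost at every rational noise level.

## 5 Related Works

**Computerized Adaptive Testing.** The full-bank viewpoint comes from [1]. Chang and Ying [10] prove consistency and asymptotic normality for adaptive logistic tests with honest students. Hooker et al. [11] show that a correct answer can lower an ability estimate in multidimensional models. The effect studied here occurs in one dimension and is caused by selection. Drawing questions in order from difficulty strata goes back to Weiss's stradaptive test [12].

**Strategic Respondents.** Deb and Stewart [13] study adaptive pass/fail tests for an agent who can shirk, and show that a less informative task can be preferable. Echenique and Prasad [14] obtain incentive-compatible elicitation, including a binary search, by designing payments. We require the score itself to resist manipulation for every response vector. We know of no earlier analysis of noisy search under this requirement.

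**Noisy Search and Feedback Coding.** Probabilistic bisection is due to Horstein [8]. Optimal orders and sharp constants for noisy search are developed in [2–7]. In [4, 7], "monotonic" describes the success probabilities, not the output. The values (1) are those of Schalkwijk [9], who used the regular motion of the median at these values to build simple capacity-achieving codes. The golden-ratio case also appears in Berlekamp's work [15]. Without monotonicity, capacity is attainable at every $p$, so these values are only a convenience. Theorem 3 shows that with monotonicity they are necessary.

**Walks Driven by Stacks.** Lemma 2 below is a version of the comparison principle for arrow systems of Holmes and Salisbury [16]. We include a proof. Its application to bisection, through Lemma 1 and the sample median, is the new step in Theorem 1(a).

## 6 Conclusion

A fixed-length adaptive test can recover from guesses and slips with the optimal order of questions while never rewarding a deliberate mistake. It can also retain the optimal rate, but exactly at the resonant noise levels. We have not determined the size of the gap at other noise levels, or the sharp rate when guess and slip probabilities differ.

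## A Proof of Lemma 1

When the pivot is not $x$, let $m<\frac12$ be the mass on the side of $x$ that does not contain the pivot. An answer moving the pivot away from $x$ multiplies this mass by $\alpha=\beta^{-k}$. An answer moving it toward $x$ multiplies the mass by $\beta$. Hence the set $m\beta^{\mathbb Z}$ is unchanged between encounters.

An encounter occurs exactly when the pivot moves toward $x$ with $m\in[\frac1{2\beta},\frac12)$. This interval contains exactly one element of $m\beta^{\mathbb Z}$. So the value of $m$ at the next encounter does not depend on the intervening answers.

If $\beta m>\frac12$, the encounter is a jump, and $m$ becomes $1-\beta m$. If $\beta m=\frac12$, it is a visit. Starting from $m=\min(x,1-x)$, all encounters up to the first visit are thus determined by $x$. After a visit, either answer leaves $m=\alpha/2\in\frac12\beta^{\mathbb Z}$, so the next encounter is again a visit. □

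## B Proof of Theorem 1

### B.1 Monotonicity

Place a stack of bits at each integer. A *stack walk* reads the first unread bit at its current site, and moves right on 1 and left on 0.

**Lemma 2.** *Two stack walks start at the same site, with stacks $\omega\le\omega'$ entrywise. Stop them at arbitrary finite times, and let $K(w)$ and $K'(w)$ count the bits read at $w$. There are no sites $z<x$ with $K'(z)>K(z)$ and $K(x)>K'(x)$.*

*Proof.* Take a counterexample with the least total number of steps. By minimality, the last primed step is from $z$ and $K'(z)=K(z)+1$. Likewise, the last unprimed step is from $x$ and $K(x)=K'(x)+1$. Delete both steps. Now the primed walk ends at $z$, the unprimed walk ends at $x$, and $K=K'$ at both sites.

Let $R(w)$ and $L(w)$ count right and left steps from $w$. Counting crossings of an edge gives
$$R(w)-L(w+1)=\mathbf 1[\text{end}>w]-\mathbf 1[\text{start}>w].$$
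For $z\le w<x$, it follows that
$$L'(w+1)-L(w+1)=R'(w)-R(w)+1.$$
If $K'(w)\ge K(w)$, then $R'(w)\ge R(w)$ because $\omega\le\omega'$. Thus $L'(w+1)>L(w+1)$, which forces $K'(w+1)>K(w+1)$, again because $\omega\le\omega'$. Induction from $w=z$ gives $K'(x)>K(x)$, a contradiction. □

Let $\mathcal X$ be the finite set of possible values of $x_1,\dots,x_T$, identified in order with consecutive integers. Each $x\in\mathcal X$ has $N(x)<\infty$. The jumps over $x$ alternate in direction, and the first leads away from $\frac12$. Put these $N(x)$ directions on top of the stack at $x$, followed by the responses $y_{(x,1)},\dots,y_{(x,T)}$. Fill all other positions with zeros.

By Lemma 1 and induction on $t$, the stack walk from $\frac12$ simulates Algorithm 1. Between $x_t$ and $x_{t+1}$ it reads only pre-filled bits, all pointing onward. At $x_{t+1}$ it finds the pre-filled bits exhausted and reads the next response. Stop it after $T$ responses. The number of questions asked at $x$ is then
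$$\nu(x)=\max\{K(x)-N(x),0\}.$$

Let $y\le y'$. The pre-filled bits agree, so Lemma 2 applies. Suppose $\sum_{x\le v}\nu'(x)>\sum_{x\le v}\nu(x)$ for some $v$. Both totals equal $T$, so there are $z\le v<x$ with $\nu'(z)>\nu(z)$ and $\nu(x)>\nu'(x)$. The same inequalities then hold for $K$ and $K'$, contradicting Lemma 2. Hence, for every $v$, the run on $y'$ has no more pivots in $[0,v]$ than the run on $y$. This proves (a).

### B.2 Error Bound

Let $\ell_t$ count the errors among the first $t$ answers, and put $S_t=t-(k+1)\ell_t$. Then $\pi_t(\xi)=\beta^{S_t}$. The pivots $x_1,\dots,x_t$ cut $[0,1)$ into cells on which $\pi_t$ is constant. The cell $[l,r)$ containing $\xi$ therefore satisfies
$$r-l\le\beta^{-S_t}.\tag{3}$$

We claim that $x_{t+1}\in[l,r]$ whenever $S_t=\max_{s\le t}S_s$. Suppose $x_{t+1}>r$. Then $r$ is an earlier pivot, last visited at some time $s\le t$. By Lemma 1 it is never jumped over after a visit, so $x_s,\dots,x_t\ge r$. Answers $s,\dots,t$ thus multiply the density on all of $[0,r)$ by $\beta^{S_t-S_{s-1}}$. The mass of $[0,r)$ was $\frac12$ and is now smaller, so $S_t<S_{s-1}$, a contradiction. The case $x_{t+1}<l$ is symmetric.

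Put $d=(T-1)/2-(k+1)\ell$. We may assume $d\ge0$, since otherwise (2) is trivial. The sequence $S_t$ starts at zero, rises only by unit steps, and has $S_{T-1}\ge d+(T-1)/2$. So it reaches each of $d,\dots,d+(T-1)/2$ for the first time at some $t\le T-1$. At each such time, the claim and (3) give $|x_{t+1}-\xi|\le\beta^{-d}$. These $(T+1)/2$ pivots are a majority, so their common bound also holds for $\hat x$. □

## C Proof of Theorem 2

Use $k=2$ and $\xi_j=(j+\frac12)/n$. Run Algorithm 1 for $T_0$ steps, where $T_0$ is the least odd integer at least $128\ln(2n/\delta)$. Replace each question by its own block of $\lceil2/\varepsilon^2\rceil$ questions at the same level. The block's answer is 1 if the fraction correct is at least $\tau$. This answer is monotone in the responses, so the test is monotone by Theorem 1(a).

Obtain $y^-\le y$ by setting every response above level $u$ to zero. In the run on $y^-$, each block answer differs from $\mathbf 1[x_t\le\xi_u]$ with conditional probability at most $e^{-4}<\frac1{48}$, by Hoeffding's inequality. The Azuma–Hoeffding inequality gives
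$$\Pr[\ell_{T_0}>T_0/12]\le e^{-2T_0/16^2}\le\delta/2.$$
Outside this event, (2) gives $|\hat x-\xi_u|\le\beta^{1/2-T_0/4}<\frac1{2n}$. Hence $f(y)\ge f(y^-)=u$.

Setting all responses at levels at most $v$ to one shows in the same way that $f(y)\le v$, except with probability $\delta/2$. □

**A smaller bank.** Keep $\lceil T_0^2/\delta\rceil$ blocks per level, and assign each stack position an independent uniform block of its level. If a block recurs, reuse its answer and pad the test with ignored questions. Identifying variables preserves monotonicity. Each of the two runs above has its original law until a block recurs, which happens with probability at most $\delta/2$. The total error is at most $2\delta$.

## D Proof of Theorem 3

Positivity follows from Theorem 2 with $\tau=\frac12$, $\varepsilon=\frac12-p$, $u=v=\theta_0$ and $\delta=1/n$.

For the upper bound, give $\theta_0$ the uniform prior. If the test has error $\delta$, fix a seed whose average error is at most $\delta$. Let $H_t$ be the history of the first $t$ questions and answers, and put
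$$G_t(b)=\Pr[\theta_0<b\mid H_t].$$
Let $b^{(t)}$ be the level asked after $H_t$. Fano's inequality and the chain rule give
$$(1-\delta)\log_2n-1\le I(\theta_0;H_T)=\sum_{t=0}^{T-1}\mathbb E\Big[h\big(p+(q-p)G_t(b^{(t)})\big)-h(p)\Big].\tag{4}$$
Each term is at most $1-h(p)$, so $C_{\rm mon}(p)\le1-h(p)$.

### D.1 Resonant Noise

Let $p=p_k$. Draw $\xi$ uniformly from $[0,1)$, and let the answer $Y_t$ be $\mathbf 1[x_t\le\xi]$ flipped independently with probability $p$. Then $\pi_t$ is the posterior density of $\xi$, and the $Y_t$ are independent fair bits. Put $w=\sqrt T\ln T$ and $\mu=1-(k+1)p$. By (1),
$$\mu\log_2\beta=q\log_2\beta+p\log_2\alpha=1-h(p).$$
With $S_t$ as in B.2, the following hold together with probability $1-o(1)$.

1. $S_{T-1}\ge\mu T-w$. This follows from Chebyshev's inequality.
2. The number of pivots at most $\xi$, counted with multiplicity, is within $w$ of $T/2$. Indeed, the sums $\sum_t(Y_t-\frac12)$ and $\sum_t(Y_t-p-(q-p)\mathbf 1[x_t\le\xi])$ each have second moment at most $T$. Their difference is $(q-p)\sum_t(\mathbf 1[x_t\le\xi]-\frac12)$.
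3. For every $t<T$, $\xi$ is farther than $T^{-3}\beta^{-S_t}$ from both ends of its cell. Given the first $t$ answers, the excluded part of each cell has posterior mass at most $2T^{-3}$. There are at most $T$ cells and $T$ times.

Assume all three. For $0\le j\le S_{T-1}$, let $r_j$ be the right end of the cell of $\xi$ when $S_t$ first equals $j$. By (3) and item 3,
$$T^{-3}\beta^{-j}<r_j-\xi\le\beta^{-j}.$$
With $D=\lceil3\log_\beta T\rceil$, this gives $r_{j+D}<r_j$. In particular, $r_j<1$ is a pivot whenever $j\ge D$.

Set $d=\lfloor\mu T-w-D(w+2)\rfloor$, which exceeds $D$ for large $T$. By item 1, the points $r_d,r_{d+D},\dots$ include more than $w$ distinct pivots in $(\xi,\xi+\beta^{-d}]$. By item 2, fewer than $T/2$ pivots exceed $\xi+\beta^{-d}$. The same argument applies on the left. Hence
$$\eta_T:=\Pr[|\hat x-\xi|>\beta^{-d}]\to0.$$

By Markov's inequality, the points $\xi$ with conditional failure probability at most $2\eta_T$ form a set of measure at least $\frac12$. A maximal $3\beta^{-d}$-separated subset of it has at least $\beta^d/12$ points. Use these as the $\xi_j$. The resulting test is deterministic and monotone, has error at most $2\eta_T$, and satisfies
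$$\log_2n\ge d\log_2\beta-\log_212=(1-h(p))T-O(\sqrt T\log^2T).$$

### D.2 Two Runs That Pass Each Other

From now on $p$ is not resonant, so $\alpha\beta^j\ne1$ for every integer $j$. Consider probabilistic bisection with $\alpha=2p$ and $\beta=2q$.

**Lemma 3.** *There are infinite answer sequences $A,B$ and constants $0<c_0<\frac12<c_1<1$ such that:*

- *$A$ is eventually all ones, and its pivots exceed $c_0$ and tend to 1;*
- *$B$ is eventually all zeros, and its pivots are below $c_1$ and tend to 0;*
- *no point receives both an answer 1 in $A$ and an answer 0 in $B$.*

*Proof.* Let $F_t$ be the distribution function of $\pi_t$. For $0<x<z<1$, define
$$d_t(x,z)=\int_{F_t(x)}^{F_t(z)}\frac{dw}{\min(w,1-w)}.$$
We use three facts.

(i) *Distances never decrease.* An update replaces $F_t$ by $\psi\circ F_t$, where $\psi$ is increasing and piecewise linear. The tail of mass $\min(w,1-w)$ is multiplied by $\psi'(w)$. Hence $\min(\psi(w),1-\psi(w))\le\psi'(w)\min(w,1-w)$, and a change of variables proves the claim.

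(ii) *An answer 0 moves the pivot left by distance $\ln\beta$, measured before the update.* This holds because the new pivot is the old $\frac1{2\beta}$-quantile.

(iii) *After an answer 0 at $x$, successive answers 1 carry the pivot past $x$ without visiting it.* Until the pivot reaches $x$, the mass to the right of $x$ runs through the values $\alpha\beta^j/2$. None equals $\frac12$.

Take $B=1000\cdots$, and let $Z$ be the set of pivots at which it answers 0. These are the $\frac12\beta^{-j}$-quantiles, $j\ge0$, of the density after its first answer. That density equals $\alpha$ below $\frac12$. So the points of $Z$ in $(0,\frac12]$ are exactly the numbers $\beta^{-j}/(2\alpha)$ in that interval. By non-resonance, they include neither $\frac12$ nor $\frac1{2\beta}$. Thus $Z$ has consecutive points
$$z_0<\tfrac1{2\beta}<z_1=\beta z_0<\tfrac12.$$
List the points of $Z$ above $z_0$ as $z_1<\dots<z_m$. Take $c_0=z_0$ and any $c_1\in(z_m,1)$, noting that $z_m>\frac12$.

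Let $A$ begin with 0, and afterwards answer 0 exactly when its pivot lies in $Z$. The third assertion then holds by construction. Distances below refer to the run $A$.

After the first answer, the pivot is $\frac1{2\beta}>z_0$. Since $\beta z_1>\frac12$,
$$d_1(z_0,z_1)>\int_{\beta z_0}^{\beta z_1}\frac{dw}{w}=\ln\beta.$$
By (i) and (ii), a later answer 0 at any point at least $z_1$ leaves the pivot above $z_0$. By induction, all pivots of $A$ exceed $z_0$.

Suppose $A$ has infinitely many zeros. Let $z_i$, with $i\ge1$, be the highest point of $Z$ visited infinitely often. At a visit to $z_i$, write $g$ for the distance between $z_{i-1}$ and $z_i$. Their distribution values are $e^{-g}/2$ and $\frac12$, and the answer 0 changes these to $qe^{-g}$ and $q$. If $g\le\ln\beta$, then $qe^{-g}\ge\frac12$, and the new distance $g'$ satisfies
$$e^{g'}-1=\frac{1-qe^{-g}}p-1=\frac{qe^{-g}}p\,(e^g-1)\ge\frac{e^g-1}{\alpha}.$$
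Together with (i), this shows that $g>\ln\beta$ at all sufficiently late visits.

Choose such a visit after the last visit to any higher point of $Z$. By (ii), the next pivot lies in $(z_{i-1},z_i)$. By (iii), the following answers 1 carry it past $z_i$. It visits no higher point of $Z$, so it moves right forever. This contradicts the choice of $z_i$.

So $A$ ends in ones. From then on its pivots are the $(1-\frac12\beta^{-j})$-quantiles of a fixed positive density, and these tend to 1. □

### D.3 Non-Resonant Noise

Suppose $C_{\rm mon}(p)=1-h(p)$. Then there is a sequence of monotone tests with $T\to\infty$, vanishing error, and rate tending to $1-h(p)$. Fix their seeds and use the uniform prior, as in (4). We find two transcripts that violate monotonicity.

**Step 1: Fix a finite pattern.** Truncate $A$ and $B$ to their first $M$ answers. Write $\pi_A,\pi_B$ for the resulting distributions, and put $\gamma=(\alpha/\beta)^{M/2}$. By Lemma 3, $\pi_A[0,c_1]$ and $\pi_B[c_0,1]$ are $O(\alpha^M)$. All densities along the way are at most $\beta^M$. Also,
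$$\alpha^M/\gamma=\beta^M\gamma=(\alpha\beta)^{M/2}\to0.$$
We can therefore fix $M$ so that $\gamma<\min(c_0,1-c_1,\frac14)$ and:

- **(P1)** $\pi_A[0,c_1]<\gamma/10$ and $\pi_A[1-\gamma,1]<1/10$.
- **(P2)** $\pi_B[c_0,1]<\gamma/10$ and $\pi_B[0,\gamma]<1/10$.
- **(P3)** The points queried in $A$ lie in $(c_0,1-\gamma)$, and those queried in $B$ lie in $(\gamma,c_1)$.
- **(P4)** The points answered 1 in $A$ are distinct from the points answered 0 in $B$.

Now allow each of the $M$ queries to be at any posterior quantile in $[\frac12-\zeta,\frac12+\zeta]$, followed by the exact Bayes update. The query points and the final distribution functions depend continuously on these $M$ quantiles, because all densities are bounded above and away from zero. Conditions (P1)–(P4) are open. So we can fix $\zeta\in(0,\frac14)$ for which they always persist. The constants $M,\gamma,\zeta$ depend only on $p$.

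**Step 2: Find the pattern in the test.** Call the question asked after $H_t$ *unbalanced* if $|G_t(b^{(t)})-\frac12|>\zeta$. Its contribution to (4) falls short of $1-h(p)$ by at least a positive constant. Hence the expected number of unbalanced questions is $o(T)$.

For each unbalanced question in a run, with level $b$, mark up to three times in $\{0,\dots,T\}$:

- the time $t$ such that it is asked after $H_t$;
- the last $t$ with $G_t(b)\ge\gamma$, if there is one;
- the last $t$ with $G_t(b)\le1-\gamma$, if there is one.

Call $s\in\{0,\dots,T-M\}$ *spoiled* if $[s,s+M)$ contains a marked time or the final score is wrong. Each mark spoils at most $M$ times, so a uniformly chosen $s$ is spoiled with probability $o(1)$. For a sufficiently long test, there are therefore a time $s$ and a history $H$ of length $s$ with
$$\Pr[s\text{ is spoiled}\mid H]<p^M/10.$$

Let $HA$ and $HB$ be the extensions of $H$ by our two words. Each has conditional probability at least $p^M$. Given either one, $s$ is spoiled with probability less than $1/10$. In particular, the $M$ questions in each extension are all balanced, since otherwise that probability would be one.

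Define the *location* of a question of level $b$ to be $G_s(b)$. Given $H$, represent the ability by a uniform $V\in[0,1)$ through
$$G_s(\theta_0)\le V<G_s(\theta_0+1).$$
Then $b\le\theta_0$ exactly when $G_s(b)\le V$. Each new question is thus a noisy comparison of its location with $V$. By Step 1, (P1)–(P4) hold for the locations and the posteriors of $V$ along $HA$ and $HB$.

**Step 3: Control the remaining questions.** Given $HA$, let $E_A$ be the event that $s$ is not spoiled, that $V\in(c_1,1-\gamma)$, and that
$$\Pr[V\le c_1\mid H_t]<\gamma\quad\text{for all }t\ge s+M.$$
These posterior probabilities form a nonnegative martingale. By (P1) and Doob's maximal inequality, the last condition fails with probability at most $1/10$. Hence
$$\Pr[E_A\mid HA]\ge1-\tfrac{3+\gamma}{10}>\tfrac12.$$

On $E_A$, no question after $HA$ has its location in $[\gamma,c_1]$. Such a question would have $G_s(b)\ge\gamma$ and $G_t(b)<\gamma$ for all $t\ge s+M$. It would be unbalanced, and its second mark would lie in $[s,s+M)$, spoiling $s$.

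Symmetrically, (P2) gives an event $E_B$ with $\Pr[E_B\mid HB]>\frac12$. On it the score is correct, $V\in(\gamma,c_0)$, and no question after $HB$ has its location in $[c_0,1-\gamma]$.

**Step 4: Couple the two runs.** Draw $V_A$ and $V_B$ independently from their posteriors given $HA$ and $HB$. Independently draw one Bernoulli$(p)$ noise bit for each bank question. Complete both runs using these same noise bits. No run repeats a question, so each has its correct conditional law. Thus $E_A\cap E_B$ has positive probability. Fix an outcome in it.

No question is answered 1 in the first run and 0 in the second:

- Questions in $H$ have the same answers in both runs.
- Questions in both $M$-step words are covered by (P4).
- A question in one word cannot occur after the other word, by (P3) and Step 3.
- A question occurring after both words has its location outside $[\gamma,c_1]\cup[c_0,1-\gamma]=[\gamma,1-\gamma]$. Both $V_A$ and $V_B$ lie on the same side of that location. The noise bit is shared, so the answers agree.

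Extend the first transcript to $y$ by setting all its unasked responses to 0. Extend the second to $y'$ by setting all its unasked responses to 1. Then $y\le y'$.

Both scores are correct. The first question after $H$ is common to the two runs. By (P3), its location lies in $(c_0,c_1)$, and hence strictly between $V_B$ and $V_A$. If its level is $b$, then
$$f(y')<b\le f(y),$$
contradicting monotonicity. Therefore $C_{\rm mon}(p)<1-h(p)$. □
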